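# A Smoothing Method Converges on One Second-order Cone but Can Oscillate on a Product of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi and Chen proved that the accumulation points of their smoothing method solve the second-order cone program. We ask whether the iterates themselves converge under the same assumptions: primal and dual strict feasibility and full row rank. Over a single cone they always do. Over a product of cones, no choice of parameters guarantees convergence. For each choice we construct a problem, with one three-dimensional cone and finitely many half-lines, and an open set of starting data from which the method takes unit steps forever without converging. Asymptotically, every step covers at least a prescribed fraction, arbitrarily close to one, of the diameter of the solution set. The problem has a strictly complementary solution and a unique dual solution.

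**Keywords:** second-order cone programming, smoothing method, convergence of iterates, attracting cycle, counterexample.

## 1. Introduction

A second-order cone program (SOCP) and its dual have the form

$$(P)\quad \min\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$

Here $K=K_1\times\cdots\times K_n$ with $K_i=\{(x_{i0},x_{i1})\in R\times R^{k_i-1}:x_{i0}\ge\|x_{i1}\|\}$. A factor with $k_i=1$ is a half-line. Our standing assumption is that $A$ has full row rank and that both problems have feasible points with $x$ and $s$ in the interior $K^0$ of $K$. The set $Z^*$ of primal-dual solutions $z=(x,y,s)$ is then nonempty and compact. A solution is strictly complementary if $x+s\in K^0$.

Chi and Chen [5] apply Newton's method to the Chen-Harker-Kanzow-Smale smoothing of the optimality conditions. They treat the smoothing parameter as a variable, as Engelke and Kanzow [7] did for linear programs. They reduce their analysis to $n=1$ and show that every accumulation point lies in $Z^*$.

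For related smoothing methods, boundedness of the iterates is studied in [3, 4, 10], and polynomial complexity of a path-following variant is proved in [6]. Convergence of the whole sequence is usually derived from regularity at an accumulation point; see, for example, [10]. Irregular behavior is known for affine scaling: dual estimates that fail to converge [9], convergence to a nonoptimal vertex [11], and periodic and chaotic rescaled iterates [2]. Bolte and Pauwels [1] obtain nonconvergent central paths from specially constructed barriers. We know of no published example of a nonconvergent run of the method of [5] under the standing assumption.

We prove the following about this method:

(i) the iterates are bounded, so $\limsup_k\|z_{k+1}-z_k\|\le\operatorname{diam}Z^*$ (Lemma 2.2);

(ii) if $n=1$, they converge for all parameters and starting points (Theorem 3.1);

(iii) for all parameters and every $\theta\in(0,1)$, there is a problem with one three-dimensional cone and finitely many half-lines on which $\liminf_k\|z_{k+1}-z_k\|\ge\theta\operatorname{diam}Z^*>0$ for an open set of starting data (Theorem 5.1).

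The main result is (iii). It shows that "accumulation point" in [5] cannot be replaced by "limit", and that the bound in (i) cannot be improved by any constant factor. This remains so when a strictly complementary solution exists and the residual decreases geometrically. Together with (ii), it also shows that the reduction to $n=1$ loses generality for this question.

Section 2 recalls the algorithm and Section 3 treats a single cone. Section 4 constructs an attracting cycle of a model iteration, which Section 5 transfers to the algorithm. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for coordinate vectors, and $L=\ker A$.

## 2. Preliminaries and Algorithm

On each factor of $K$, the Jordan product is $x\circ s=L_xs=(x^Ts,\ x_0s_1+s_0x_1)$, with unit $(1,0,\dots,0)$. Products, square roots and the unit $e$ are taken blockwise. Define

$$\phi(x,s,\mu)=x+s-\sqrt{(x-s)^2+4\mu^2e},\qquad \Phi(z,\mu)=\big(Ax-b,\ A^Ty+s-c,\ \phi(x,s,\mu)\big).$$

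**Algorithm 2.1** ([5])

**Step 0** Take $\sigma,\delta\in(0,1)$, $\beta,\mu_0>0$ and $z_0$ with $\|\Phi(z_0,\mu_0)\|\le\beta\mu_0$. Put $k=0$.

**Step 1** Terminate if $z_k\in Z^*$.

**Step 2** Find $\Delta z_k$ from $\Phi'(z_k,\mu_k)(\Delta z_k,-\sigma\mu_k)=-\Phi(z_k,\mu_k)$.

**Step 3** Take as $\lambda_k$ the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with $\|\Phi(z_k+\lambda\Delta z_k,(1-\sigma\lambda)\mu_k)\|\le\beta(1-\sigma\lambda)\mu_k$.

**Step 4** Put $z_{k+1}=z_k+\lambda_k\Delta z_k$ and $\mu_{k+1}=(1-\sigma\lambda_k)\mu_k$. Increase $k$ and return to Step 1.

The algorithm is well defined and maintains $\|\Phi(z_k,\mu_k)\|\le\beta\mu_k$ [5]. We consider infinite runs. Put

$$\tau=1-\sigma,\qquad \hat x=x-\phi/2,\qquad \hat s=s-\phi/2 .$$

The vectors $\hat x,\hat s$ lie in $K^0$, share the spectral vectors of $x-s$, and satisfy $\hat x\circ\hat s=\mu^2e$. In particular, $L_{\hat x}$ and $L_{\hat s}$ are commuting positive definite matrices.

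**Lemma 2.1** The full Newton point $z^+=z+\Delta z$ is the unique solution of

$$Ax^+=b,\qquad A^Ty^++s^+=c,\qquad \hat s\circ x^++\hat x\circ s^+=2\tau\mu^2e. \tag{1}$$

**Proof** Since $\phi$ is positively homogeneous of degree one, the last Newton equation says $\phi'(x,s,\mu)(x^+,s^+,\tau\mu)=0$. Differentiating the square root, as in [8], gives

$$L_{\hat x+\hat s}\,\phi'(x,s,\mu)(x^+,s^+,\tau\mu)=2\hat s\circ x^++2\hat x\circ s^+-4\tau\mu^2e .$$

This yields (1). The difference of two solutions satisfies $x^Ts=0$ and $s=-L_{\hat x}^{-1}L_{\hat s}x$, so it vanishes. ∎

**Lemma 2.2** The sequence $\{z_k\}$ is bounded, $\mu_k\to0$, and $\operatorname{dist}(z_k,Z^*)\to0$.

**Proof** Write $x^+=\tau\hat x+u$ and $s^+=\tau\hat s+v$. Then $\hat s\circ u+\hat x\circ v=0$. Hence $\hat s^Tu+\hat x^Tv=0$ and $u^Tv=-u^TL_{\hat x}^{-1}L_{\hat s}u\le0$, so $(x^+)^Ts^+\le n\tau^2\mu^2$.

Let $x^\circ,s^\circ$ be strictly feasible and put $F(z)=(s^\circ)^Tx+(x^\circ)^Ts$. Because $x^+-x^\circ$ is orthogonal to $s^+-s^\circ$, we get $F(z^+)\le n\mu_0^2+(x^\circ)^Ts^\circ$. Each $z_{k+1}$ is a convex combination of $z_k$ and $z_k^+$, so $F(z_k)$ is bounded above. The vectors $x_k,s_k$ are within $\beta\mu_0/2$ of $K$, and $x^\circ,s^\circ\in K^0$. Therefore $x_k$ and $s_k$ are bounded, and so is $y_k$.

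The rest is the conclusion of [5, Theorems 3.1 and 3.2]; here is the argument. If $\inf\mu_k>0$, compactness bounds the left side of the test in Step 3 by $(1-\lambda)\beta\mu_k+C\lambda^2$. Then $\inf\lambda_k>0$, a contradiction. So $\mu_k\to0$, and every accumulation point satisfies $\Phi(z,0)=0$. ∎

A cycle $\zeta_0,\dots,\zeta_{N-1}$ of a $C^1$ map $T$ is called *attracting* if $T'(\zeta_{N-1})\cdots T'(\zeta_0)$ has spectral radius less than one. Cycle indices are read modulo $N$. We need two standard facts.

**Lemma 2.3** An attracting cycle persists, and remains attracting, under $C^1$-small perturbations of $T$. Moreover, its points have arbitrarily small open neighborhoods $\mathcal U_i$ such that, for some $\nu>0$, the $\nu$-neighborhood of $T(\mathcal U_i)$ lies in $\mathcal U_{i+1}$.

**Proof** For the first claim, apply the implicit function theorem to $T^N(\zeta)=\zeta$. For the second, choose norms at the points $\zeta_i$ in which every $T'(\zeta_i)$ is a strict contraction, and take balls of a common small radius. ∎

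## 3. Convergence Analysis for a Single Cone

**Theorem 3.1** If $n=1$, the sequence $\{z_k\}$ converges to a point of $Z^*$.

**Proof** We show that $x_k$ converges. Exchanging $(x,L)$ with $(s,L^\perp)$ gives the same for $s_k$, and $y_k$ then converges by the rank assumption.

Suppose some optimal $s^*$ is nonzero. All optimal $x$ lie in $K\cap(s^*)^\perp$, which is $\{0\}$ or a ray. Two optimal points on this ray would make the whole ray optimal, contrary to compactness. So the optimal $x$ is unique and Lemma 2.2 applies.

Otherwise $c\in L^\perp$ and every feasible $x$ is optimal. Compactness gives $L\cap K=\{0\}$. Put $J=\operatorname{diag}(1,-I)$ and $[u,v]=u^TJv$. Then $|p|=\sqrt{-[p,p]}$ is a norm on $L$, and the whole space is the direct sum of $L$ and its $[\cdot,\cdot]$-orthogonal complement $L'$. All solutions of $Ax=b$ have the same $L'$-component $q$, and strict feasibility gives $[q,q]>0$.

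Let $p_k$ be the $L$-component of $x_k$, and decompose $\hat x=\hat x_k$ as $\hat p+\hat q$. Then $\hat p=p_k+O(\mu_k)$ and $\hat q=q+O(\mu_k)$. With $D=[\hat x,\hat x]>0$, we have $\hat s=\mu^2J\hat x/D$. The identity $(Ju)\circ v+u\circ(Jv)=2[u,v]e$ turns the last equation of (1) into

$$s^+=\frac{\mu^2}{D}J(x^+-\gamma\hat x),\qquad \gamma=\frac{2[\hat x,x^+]}{D}-2\tau .$$

Since $s^+\in L^\perp$, it follows that $x^+=\gamma\hat p+q$. Substitute this into the formula for $\gamma$ and use $[\hat q,\hat q]=D+|\hat p|^2$:

$$(\gamma-1)(D+2|\hat p|^2)=(2\sigma-1)D+2[\hat q,q-\hat q].$$

Here $D+2|\hat p|^2\ge[\hat q,\hat q]\to[q,q]>0$. Thus $\gamma=1+(2\sigma-1)\kappa_k+O(\mu_k)$ with $0<\kappa_k\le1$, and

$$p_{k+1}=\big(1+(2\sigma-1)\lambda_k\kappa_k\big)p_k+O(\lambda_k\mu_k). \tag{2}$$

The factor in (2) is positive, so

$$|p_{k+1}|-|p_k|=(2\sigma-1)\lambda_k\kappa_k|p_k|+O(\lambda_k\mu_k).$$

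Now $|p_k|$ is bounded and $\sum\lambda_k\mu_k=\mu_0/\sigma$. Hence $\sum|2\sigma-1|\lambda_k\kappa_k|p_k|<\infty$, and (2) gives $\sum|p_{k+1}-p_k|<\infty$. Therefore $x_k=p_k+q+O(\mu_k)$ converges. ∎

## 4. A Model Iteration with an Attracting Cycle

Our example will have variables $p$ that vanish in proportion to $\mu$, and a variable $w$ that moves along the solution set. The three-dimensional cone couples them. We first study the iteration that these variables obey after rescaling.

Let $g\in R^d$. Let $\mathcal A$ be a finite family of vectors spanning $R^d$. Let $\mathcal W$ be a finite nonempty family of *walls*, meaning affine functions $\ell$ on $R$ with slope $\ell'=\pm1$. All members have positive weights $\omega_a,\omega_\ell$. Where $w$ and all $a^Tp$, $\ell(w)$ are positive, define $T(p,w)=(p^+,w^+)$ by

$$\sum_{a\in\mathcal A}\omega_a\frac{a^T(2p-p^+)}{(a^Tp)^2}\,a-hg=0, \tag{3}$$

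$$\sum_{\ell\in\mathcal W}\omega_\ell\frac{2\tau\ell(w)-\ell(w^+)}{\ell(w)^2}\,\ell'+q=0, \tag{4}$$

where $u=g^Tp$, $u^+=g^Tp^+$ and

$$h=\frac{u^+}{w}-\frac{u(w^+-w)}{\tau w^2},\qquad q=\frac{\tau uu^+}{w^2}+\frac{u^2(w-2w^+)}{2w^3}.$$

These equations are affine in $(p^+,w^+)$. Let $-H$ and $B$ be the derivatives of their left sides with respect to $(p^+,w^+)$ and $(p,w)$. Conjugation by $\operatorname{diag}(\tau I,1)$ turns $H$ into

$$\operatorname{diag}\Big(\sum\frac{\omega_aaa^T}{(a^Tp)^2},\ \sum\frac{\omega_\ell}{\ell(w)^2}\Big)+\frac1w\binom{g}{-u/w}\binom{g}{-u/w}^T,$$

which is positive definite. So $T$ is well defined and smooth, with $T'=H^{-1}B$.

Index the coordinates of $R^{11}$ by $0,\dots,9$ (modulo 10) and $*$. For a positive vector $a\in R^{11}$, let $R(a)$ be the $10\times11$ matrix with entries

$$R(a)_{ij}=(2a_i-a_{i+1})\,a_j/a_i^2 .$$

Its $i$th row is the contribution of $a$ to (3), per unit weight, when $p=e_i$ and $p^+=e_{i+1}$. Let $g^0=(1,\dots,1,0)\in R^{11}$, and let $G$ be the matrix whose ten rows equal $g^0$.

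**Lemma 4.1** There is a finite family $\mathcal A_0$ of positive vectors with positive weights such that

(i) $\sum\omega_aR(a)=G$, and the matrices $R(a)$, $a\in\mathcal A_0$, span $R^{10\times11}$;

(ii) $g^0,\gamma_4,\gamma_5$ are linearly independent, where $\gamma_i=\sum\omega_a\,a/a_i$.

**Proof** We claim that $G$ is interior to the convex cone generated by all the $R(a)$. If not, there is a matrix $C\ne0$ with

$$\langle C,R(a)\rangle\le0\le\langle C,G\rangle\quad\text{for all }a>0. \tag{5}$$

Multiplying by $a_i^2$ and letting $a_i\to0$ gives $\sum_{j\ne i}C_{ij}a_j\ge0$. So $C_{ij}\ge0$ for all $j\ne i$, including $j=*$. Taking $a=(1,\dots,1)$ now shows that $C_{i*}=0$ and $\sum_{i,j}C_{ij}=0$.

Next take $a_l=(3/2)^l$ for $0\le l\le9$, and sum (5) over the ten cyclic shifts of $a$. We obtain

$$\sum_{i,j}C_{ij}\pi_{j-i}\le0,\qquad \pi_j=\sum_{l=0}^9\Big(2-\frac{a_{l+1}}{a_l}\Big)\frac{a_{l+j}}{a_l}.$$

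The factor in parentheses equals $1/2$ for $l\le8$ and lies in $(0,2)$ for $l=9$. Hence $\pi_0<6.5$, whereas $\pi_j\ge\frac12(10-j)(3/2)^j\ge6.75$ for $1\le j\le9$. Subtracting $\pi_0\sum C_{ij}=0$ shows that all off-diagonal entries of $C$ vanish. Letting $a_i\to0$ in (5) then gives $C_{ii}\ge0$. These entries sum to zero, so $C=0$. The claim follows.

Choose finitely many $R(a)$ that span the space, and subtract a small multiple of their sum from $G$. The remainder lies in the cone, which gives (i). Averaging the family over cyclic shifts preserves (i).

After averaging, $(\gamma_i)_j=\psi_{j-i}$ depends only on $j-i$, and $(\gamma_i)_*>0$ does not depend on $i$. By the spanning property, some $a$ is nonconstant on $0,\dots,9$. The arithmetic-geometric mean inequality therefore gives $\psi_1>\psi_0$. Suppose $\alpha\gamma_4+\alpha'\gamma_5+\alpha''g^0=0$. Coordinate $*$ gives $\alpha'=-\alpha$. The sum of the other coordinates gives $\alpha''=0$. Coordinate 5 gives $\alpha(\psi_1-\psi_0)=0$. This proves (ii). ∎

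The next proof first creates a cycle and then stabilizes it. Stabilizing a periodic orbit by feedback is an idea from control theory; compare [12]. Here the feedback has to be supplied by additional constraints.

**Lemma 4.2** For every $\sigma\in(0,1)$ there are $\eta>0$ and $g\in R^{71}$ with the following property. For all sufficiently small $t>0$, there are weighted families $\mathcal A,\mathcal W$ such that

(i) $T$ has an attracting cycle $(p_i,w_i)$ of length 10, with $g^Tp_i\ge1$ and $|w_{i+1}-w_i|=\eta^2$;

(ii) the set where all walls are nonnegative is $[1-t,\,1+\eta^2+t]$;

(iii) some $p_*$ satisfies $g^Tp_*=0$ and $a^Tp_*>0$ for all $a\in\mathcal A$.

**Proof** *Step 1: the cycle.* Write $p=(p',p'')\in R^{11}\times R^{60}$ and identify $R^{11}$ with $R^{11}\times\{0\}$. Put $p_i=e_i$, $p_*=e_*$ and

$$(u_i,w_i)=\begin{cases}(1,\ 1),&i\text{ even},\\(1+\eta,\ 1+\eta^2),&i\text{ odd},\end{cases}\qquad g=(u_0,\dots,u_9,0).$$

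*Transition $i$* means the passage from $(p_i,w_i)$ to $(p_{i+1},w_{i+1})$, and a subscript $i$ denotes evaluation there.

Fix a positive $\bar a\in R^{11}$ with $\bar a_0=\bar a_1$ and $\bar a_{i+1}=\frac32\bar a_i$ for $1\le i\le8$. Add to $\mathcal A_0$ the 120 vectors $(\bar a,\pm e_j)$, each with weight $\eta$. Their contributions to the $p''$-part of (3) cancel in pairs. Since $h_i=1+O(\eta)$, Lemma 4.1(i) lets us change the weights in $\mathcal A_0$ by $O(\eta)$ so that (3) holds at all ten transitions. From now on, $\gamma_i$ refers to this enlarged family. For small $\eta$, the weights stay positive and $g,\gamma_4,\gamma_5$ stay independent.

For (4), only transitions 0 and 1 need attention, and

$$q_0=\tau-\tfrac12+\tau\eta+O(\eta^2),\qquad q_1=\tau-\tfrac12-\sigma\eta+O(\eta^2).$$

Each wall contributes a pair $(f_0,f_1)$ to these two equations. Consider the walls $w-w_0+r$ and $w_1+r-w$ with $r>0$. As $r\to0$, the directions of their pairs tend to $(-1,0)$ and $(0,1)$. As $r\to\infty$, the pairs multiplied by $r$ tend to $\pm(2\tau-1)(1,1)$.

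The convex cone generated by these pairs thus contains the open quadrant $f_0<0<f_1$. If $\tau\ne\frac12$, it contains the open half-plane $f_0<f_1$. In either case, $(-q_0,-q_1)$ is an interior point for small $\eta$. Fix such an $\eta$. Choose finitely many walls with positive weights that satisfy (4) and whose pairs span $R^2$.

We now have a cycle. Denote first-order variations by dots, and put $\xi=(\dot p',\dot w)$. By the symmetry $p''\mapsto-p''$, the matrices $H_i$ and $B_i$ are block diagonal with respect to $(\xi,\dot p'')$. The second block of $H_i$ is a positive multiple of $I$. Transition $i$ multiplies $\dot p''$ by $2(\bar a_{i+1}/\bar a_i-1)$, which is 0 for $i=0$ and 1 for $1\le i\le8$.

*Step 2: observing and steering $\xi$.* On the first block, consider the modified recursion

$$H_i\xi_{i+1}=B_i\xi_i+(v_i,\ \Gamma\dot w_i),\qquad v_i\in R^{11},\quad (v_i)_i=0. \tag{6}$$

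For large $\Gamma$, it has the following two properties.

(O) If $v_1=v_2=0$, then $\xi_1$ is a linear function of the numbers $(\dot p'_i)_j$ with $i\in\{1,2,3\}$ and $j\ne i$.

(C) There are $v_4,v_5$, depending linearly on $\xi_4$, for which $\xi_6=0$.

For (O), suppose $\dot p'_i=\alpha_ie_i$ for $i=1,2,3$. We must show that $\xi_1=0$. On the cycle, (3) says

$$\sum\omega_aa_{i+1}\,a/a_i^2=2\gamma_i-h_ig. \tag{7}$$

The linearization of (3) is therefore

$$-2(\alpha_{i+1}-\alpha_i)\gamma_i+(\alpha_{i+1}-2\alpha_i)h_ig=\dot h_i\,g,\qquad i=1,2.$$

Coordinate $*$ shows that the $\alpha_i$ have a common value $\alpha$, and then $\dot h_i=-\alpha h_i$. As $h$ is linear in $(u,u^+)$, this reads

$$2\alpha h_i+(\partial_wh)_i\,\dot w_i+(\partial_{w^+}h)_i\,\dot w_{i+1}=0,\qquad i=1,2. \tag{8}$$

Together with the last rows of (6) for $i=1,2$, these are four homogeneous equations in $\alpha,\dot w_1,\dot w_2,\dot w_3$. After division by $\Gamma$, those last rows tend to $\dot w_1=\dot w_2=0$ as $\Gamma\to\infty$. The limiting system is nonsingular, because $h_1\ne0$ and $\partial_{w^+}h=-u/(\tau w^2)\ne0$ in (8). This proves (O).

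For (C), set $\xi_6=0$. It suffices to choose $\xi_5$ so that row $i$ and the last row of (6) hold for $i=4,5$; the other rows then define $v_4$ and $v_5$. The two last rows involve $\xi_5$ only through $g^T\dot p'_5$ and $\dot w_5$. They determine these two numbers, since their determinant is $\pm\Gamma\tau u_4/w_4^2+O(1)$.

Apart from terms that are now known, row 4 of the linearization of (3) at transition 4 is $-\gamma_4^T\dot p'_5$. By (7), the remaining term in row 5 at transition 5 is $2\gamma_5^T\dot p'_5$. We must therefore prescribe the inner products of $\dot p'_5$ with $g,\gamma_4,\gamma_5$. This is possible because these vectors are independent. Fix $\Gamma>0$ for which (O) and (C) hold.

*Step 3: feedback.* Divide $p''$ into six groups of ten coordinates, labelled $(i,j)$ with $i\in\{1,2,3\}$ and $j\in\{4,5\}$. Call group $(i,j)$ *active* at transitions $i$ and $j$. For $1\le i\le5$, let $Z_i$ be an $11\times60$ matrix whose row $i$ is zero and whose nonzero columns belong to active groups.

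Choose a basis $a^1,\dots,a^{10}$ of $\{a\in R^{11}:a_i=0\}$ in which all other coordinates are positive. Write $Z_i=\sum_la^l(d^l)^T$, where each $d^l$ is supported on the active groups. For $\rho>0$, put

$$D_i=\sum_l\binom{\rho a^l}{d^l/\rho}\binom{\rho a^l}{d^l/\rho}^T=\begin{pmatrix}O(\rho^2)&Z_i\\Z_i^T&\rho^{-2}\sum_ld^l(d^l)^T\end{pmatrix}. \tag{9}$$

Set $D_i=0$ at the other transitions. Obtain $\tilde B_i$ from $B_i$ by adding $D_i$ to the $(p,p)$-block and $\Gamma$ to the $(w,w)$-entry. Apply the maps $H_i^{-1}\tilde B_i$ in the order $i=1,\dots,9,0$, starting with $\dot p''=0$.

At transitions $i=1,2,3$, the active groups still contain zero, so they do not affect $\xi$. Choose $Z_i$ so that each active group receives the ten numbers $(\dot p'_i)_j$, $j\ne i$. A group keeps these values until it is next active.

At transitions $j=4,5$, the active groups supply the input $v_j=Z_j\dot p''$ to (6). By (O) and (C), we can choose $Z_4,Z_5$, independently of $\rho$, so that $\xi_6=0$ when the $O(\rho^2)$ blocks in (9) are omitted. With those blocks included, $\|\xi_6\|=O(\rho^2)\|\xi_1\|$.

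The $\rho^{-2}$ blocks spoil a group only as it is used for the second time. After that the group has no effect on $\xi$, and transition 0 resets all groups to zero. Thus the product of the ten maps has its range in $\{\dot p''=0\}$ and has norm $O(\rho^2)$ on that subspace. Fix $\rho$ so that its spectral radius is less than one.

*Step 4: realizing the feedback.* At transition $i$, a vector $a$ of weight $\omega$ contributes

$$\omega\frac{2a_i-a_{i+1}}{a_i^2}\,a,\qquad \frac{\omega}{a_i^2}\,aa^T,\qquad 2\omega\frac{a_{i+1}-a_i}{a_i^3}\,aa^T$$

to (3), to $H_i$ and to $B_i$, respectively. For each vector $a=(\rho a^l,d^l/\rho)$ in (9), add $a+te_i$ to $\mathcal A$ with weight $t^3/(2a_{i+1})$. As $t\to0$, its contribution to $B_i$ tends to $aa^T$. All its other contributions, at all transitions, are $O(t)$.

Likewise, add the walls $w-1+t$ and $1+\eta^2+t-w$, each with weight $\Gamma t^3/(2\eta^2)$. Together they add $\Gamma+O(t)$ to the $(w,w)$-entry of every $B_i$. Their other contributions are $O(t)$.

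It remains to remove the $O(t)$ errors in (3) and (4). By Lemma 4.1(i), the vectors $\big((2a_i-a_{i+1})/a_i^2\big)_{i=0}^9$ with $a\in\mathcal A_0$ span $R^{10}$. So the errors in the $p''$-part of (3) can be cancelled by adding vectors $(a,\pm e_j)$, $a\in\mathcal A_0$, with weights $O(t)$. The errors in the $p'$-part and in (4) are then cancelled by $O(t)$ changes in the weights of $\mathcal A_0$ and of the walls from Step 1.

The cycle is now exact again, and the derivatives of $T$ along it tend to $H_i^{-1}\tilde B_i$ as $t\to0$. This proves (i). The two new walls give (ii). Every vector used has a positive coordinate $*$, which gives (iii). ∎

## 5. Nonconvergence Analysis

**Theorem 5.1** Let $\sigma,\theta\in(0,1)$ and $\beta>0$. There is an SOCP satisfying the standing assumption such that

(i) $K$ is the product of one three-dimensional cone and finitely many half-lines;

(ii) the dual solution is unique and a strictly complementary solution exists;

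(iii) for a nonempty open set of pairs $(z_0,\mu_0)$ admissible in Step 0, and for every $\delta\in(0,1)$, Algorithm 2.1 never terminates, takes $\lambda_k=1$ for all $k$, and satisfies

$$\liminf_{k\to\infty}\|z_{k+1}-z_k\|\ge\theta\operatorname{diam}Z^*>0 .$$

**Proof** *Step 1: the problem.* Apply Lemma 4.2 with $t<1$ so small that some number $\Delta$ satisfies $\theta(\eta^2+2t)<\Delta<\eta^2$. For an integer $M$, put $n_a=\lceil M\omega_a\rceil$ and $n_\ell=\lceil M\omega_\ell\rceil$.

Let $T_M$ be the model map with weights $n_a/M$ and $n_\ell/M$, and with one more wall $\ell(w)=w$ of weight $1/(2M)$. By Lemma 2.3, we can fix $M$ so large that $T_M$ has an attracting cycle on which $g^Tp_i>0$ and $|w_{i+1}-w_i|>\Delta$.

Identify $x\in R^3$ with $X=\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}$. The cone becomes the positive semidefinite cone, $x\circ s$ becomes $(XS+SX)/2$, and $x^Ts=\frac12\operatorname{tr}XS$. Put $a_\Sigma=\sum_{a\in\mathcal A}a$. For $r,\varepsilon>0$, consider the following problem in $(\bar p,w,\bar v)\in R^{73}$:

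$$\begin{aligned}\min\ \tfrac12\varepsilon^2\bar v\quad\text{subject to}\quad&a^T\bar p\ge0\quad(n_a\text{ copies for each }a\in\mathcal A),\\&\ell(w)\ge0\quad(n_\ell\text{ copies for each }\ell\in\mathcal W),\\&r-a_\Sigma^T\bar p\ge0,\\&X=\begin{pmatrix}w&\sqrt M\,g^T\bar p\\\sqrt M\,g^T\bar p&\bar v\end{pmatrix}\succeq0 .\end{aligned} \tag{10}$$

The vector $x$ of all constraint values is an injective affine function of $(\bar p,w,\bar v)$. Describe its range by $Ax=b$ with $A$ of full row rank. Let $c$ be $\operatorname{diag}(0,\varepsilon^2)$ on the matrix block and zero elsewhere. This puts (10) in the form (P).

The primal solutions are the feasible points with $\bar v=0$, and all of them have $g^T\bar p=0$. They form a compact set, because $\mathcal A$ spans $R^{71}$. Take $w=1$, $\bar v=0$ and a small positive multiple of $p_*$ as $\bar p$. This solution satisfies all scalar constraints strictly, so it is strictly complementary to $(y,s)=(0,c)$. Every dual feasible point has $S_{22}=\varepsilon^2$, so complementarity with this solution forces $s=c$. This proves (ii).

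Increasing $\bar v$ gives a strictly feasible primal point. The dual is strictly feasible too. Otherwise, separation would give a nonzero $x'\in K\cap L$ with $c^Tx'\le0$, contrary to compactness.

Let $d=\partial x/\partial w$. The diameter of $Z^*$ is positive, does not depend on $\varepsilon$, and tends to $(\eta^2+2t)\|d\|$ as $r\to0$. Fix $r$ so that

$$\theta\operatorname{diam}Z^*<\Delta\|d\|. \tag{11}$$

*Step 2: rescaling.* At smoothing value $\mu$, write $\bar p=\mu p/\varepsilon$, $U=\sqrt M\,g^Tp$ and

$$X=\begin{pmatrix}w&\mu U/\varepsilon\\\mu U/\varepsilon&\mu^2v/\varepsilon^2\end{pmatrix},\qquad S=\begin{pmatrix}\mu^2Q&-\varepsilon\mu P\\-\varepsilon\mu P&\varepsilon^2\end{pmatrix}.$$

Write the dual slacks of the three kinds of scalar constraints as $\varepsilon\mu\tilde s_a$, $\mu^2\tilde s_\ell$ and $\mu^2\tilde s_r$. Call $\chi=(p,w,v,P,Q,\tilde s)$ the *state*. The state $\chi^+$ of the Newton point is defined in the same way, with $\tau\mu$ in place of $\mu$. With sums running over all copies, the condition $s^+-c\in L^\perp$ becomes

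$$\sum\tilde s_a^+a-\frac{\tau\mu}{\varepsilon}\tilde s_r^+a_\Sigma=\sqrt M\,P^+g,\qquad \sum\tilde s_\ell^+\ell'+\tfrac12Q^+=0. \tag{12}$$

Let $\chi$ range over a compact set on which $w$ and all $a^Tp$, $\ell(w)$ are positive. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. For the three kinds of scalar constraints, $\hat x$ equals

$$\frac\mu\varepsilon\big(a^Tp+O(\varepsilon^2)\big),\qquad \ell(w)+O(\mu^2),\qquad r+O_\varepsilon(\mu),$$

and $\hat s=\mu^2/\hat x$. Up to errors $O(\varepsilon^2)+O_\varepsilon(\mu)$ in the coefficients, (1) therefore gives

$$\tilde s_a^+=\frac{a^T(2p-p^+)}{(a^Tp)^2},\qquad \tau^2\tilde s_\ell^+=\frac{2\tau\ell(w)-\ell(w^+)}{\ell(w)^2},\qquad \tau^2\tilde s_r^+=\frac{2\tau-1}{r}. \tag{13}$$

For the matrix block, put $\vartheta=(U+\varepsilon^2P)/(w+\varepsilon^2)=U/w+O(\varepsilon^2)$. Up to $O_\varepsilon(\mu^2)$, the matrix $X-S$ has eigenvalues $w$ and $-\varepsilon^2$, with unit eigenvectors $(1,\mu\vartheta/\varepsilon)$ and $(-\mu\vartheta/\varepsilon,1)$. Up to factors $1+O_\varepsilon(\mu^2)$, the corresponding eigenvalues of $\hat X$ are $w,\ \mu^2/\varepsilon^2$, and those of $\hat S$ are $\mu^2/w,\ \varepsilon^2$. Hence

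$$\hat X\approx\begin{pmatrix}w&\mu w\vartheta/\varepsilon\\\mu w\vartheta/\varepsilon&\mu^2(1+w\vartheta^2)/\varepsilon^2\end{pmatrix},\qquad \hat S\approx\begin{pmatrix}\mu^2(1/w+\vartheta^2)&-\varepsilon\mu\vartheta\\-\varepsilon\mu\vartheta&\varepsilon^2\end{pmatrix}.$$

The errors are $O_\varepsilon(\mu^3)$ in $\hat X_{22}$ and $\hat S_{11}$, and $O_\varepsilon(\mu^2)$ elsewhere. In the last equation of (1), divide the diagonal entries by $\mu^2$ and the off-diagonal entry by $\varepsilon\mu/2$. Up to errors $O_\varepsilon(\mu)$ in the coefficients, we get

$$\begin{aligned}(1/w+\vartheta^2)w^+-\tau\vartheta U^+-\tau w\vartheta P^++\tau^2wQ^+&=2\tau,\\\tau U^+-\vartheta w^+-\tau wP^++w\vartheta&=0,\\\tau^2v^+-\tau\vartheta U^+-\tau w\vartheta P^++1+w\vartheta^2&=2\tau.\end{aligned} \tag{14}$$

Let $\mu\to0$ and then $\varepsilon\to0$. The first two equations of (14) become

$$P^+=\sqrt M\,h,\qquad \tau^2Q^+=\frac{2\tau w-w^+}{w^2}+2Mq,$$

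with $h,q$ as in Section 4. Substituting these and (13) into (12) gives exactly equations (3) and (4) for $T_M$. The other components of $\chi^+$ are then determined by (13) and (14).

So the limiting linear system is nonsingular. Its solution $\chi^+=\mathcal T(\chi)$ depends only on $(p,w)$ and has $(p^+,w^+)=T_M(p,w)$. It follows that the true Newton point satisfies

$$\|\chi^+-\mathcal T(\chi)\|=O(\varepsilon^2)+O_\varepsilon(\mu). \tag{15}$$

The same expansions, together with $\phi=2(s-\hat s)$, give

$$\|\phi(x,s,\mu)\|=O(\varepsilon\mu)+O_\varepsilon(\mu^2). \tag{16}$$

*Step 3: the run.* The cycle of $T_M$ lifts to a cycle of $\mathcal T$. The two products of derivatives have the same nonzero eigenvalues, so the lifted cycle is attracting. Take $\mathcal U_i$ and $\nu$ from Lemma 2.3, with the $\mathcal U_i$ so small that

- (15) and (16) hold uniformly on them;
- $g^Tp>0$ on them;
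- the $w$-coordinates in consecutive sets differ by more than $\Delta$.

Fix $\varepsilon$, and then $\bar\mu$, so that for $0<\mu<\bar\mu$ the quantity in (15) is less than $\nu$ and the one in (16) is less than $\beta\mu$.

If $\mu<\bar\mu$ and the state lies in $\mathcal U_i$, then the state of the Newton point lies in $\mathcal U_{i+1}$. The Newton point satisfies both linear constraints, so $\|\Phi(z^+,\tau\mu)\|<\beta\tau\mu$, and the line search accepts $\lambda=1$. No such point is optimal, since $g^Tp>0$. By induction, the run continues in this way forever.

To obtain admissible starting data, take one Newton step from a state in $\mathcal U_9$ with $\mu<\bar\mu$, and call the result $(z_0,\mu_0)$. The inequality in Step 0 is then strict. Newton points depend continuously on $(z_0,\mu_0)$ and always satisfy the linear constraints. Hence all nearby pairs are also admissible, and their first Newton points have states in the open set $\mathcal U_1$.

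Along each of these runs, $\bar p\to0$ and $\bar v\to0$, while $w$ changes by more than $\Delta$ at every iteration after the first. Therefore $\liminf\|x_{k+1}-x_k\|\ge\Delta\|d\|$, and (11) gives (iii). ∎

**Remark** Multiplying $b,c,z_0,\mu_0$ by a positive number rescales the whole run, so $\mu_0$ may be given any prescribed value. The problem depends on $\sigma,\beta,\theta$ and uses repeated constraints; we give no bound on their number. Although it has strictly complementary solutions, the accumulation points have $\bar p=0$ and are not among them. There is thus no conflict with results that assume regularity at an accumulation point.
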